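# The number of solutions of a horizontal linear complementarity problem with two $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Splitting methods for the horizontal linear complementarity problem are often studied when both system matrices are $H_+$-matrices. We determine how many solutions this hypothesis alone allows. In order $n\ge2$, the number of isolated solutions can be any integer from $0$ to $2^n-2\lceil n/2\rceil+1$, and no other. The proof uses a characterization of the problems that can be written with two $H_+$-matrices, and these include all problems with the column $\mathcal W$-property. For two nonsingular $M$-matrices of order $n\ge4$, the largest number of isolated solutions lies between $2^n-2^{\lceil 3n/4\rceil+2}$ and $2^n-2^{n/2+1}+3$. We also show that a matrix is a nonsingular $M$-matrix exactly when it gives a solvable problem with every $H_+$-matrix and every right-hand side.

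## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem $HLCP(A,B,q)$ asks for $x,y\in\mathbb R^n$ with
$$By-Ax=q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1}$$
The case $B=I$ is the linear complementarity problem (LCP); see [3]. Problem (1) has exactly one solution for every $q$ if and only if $(A,B)$ has the column $\mathcal W$-property [14].

Mezzadri and Galligani introduced projected [11] and modulus-based [12] splitting methods for (1), and Zheng and Vong [16] studied the latter further for $H_+$-matrices. Kumar, Deepmala and Das [9] gave two projected fixed-point methods with positive diagonal parameter matrices $\phi_1,\phi_2$. The fixed points of their methods correspond one-to-one to the solutions of (1). Before their convergence theorems, they remark that under the $\mathcal W$-property both matrices are $H_+$-matrices. They then assume that the solution is unique whenever $A$ and $B$ are $H_+$-matrices.

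For the LCP this assumption holds automatically, because an $H_+$-matrix is a $P$-matrix. We ask what is left of it in the horizontal case: *how many solutions can (1) have when $A$ and $B$ are $H_+$-matrices?* We ask the same for $M$-matrices, the class used in the experiments of [9].

The counting of LCP solutions goes back to Murty [13]. An arbitrary problem has at most $2^n$ isolated solutions, and this number is attained; see [7], [10] for the corresponding statements on absolute value equations. We know of no earlier bound that uses the $H_+$-property or the $M$-property of the two matrices. Existence theorems based on joint properties of the pair can be found in [15]. We prove the following.

1. Problem (1) can be rewritten with two $H_+$-matrices, by an invertible linear combination of its equations, if and only if $B$ is nonsingular and $B^{-1}A$ has a nested sequence of positive principal minors. So the remark in [9] becomes true after a change of equations, and the $H_+$-hypothesis excludes no problem with the $\mathcal W$-property.
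2. For two $H_+$-matrices of order $n\ge2$, the possible numbers of isolated solutions are exactly $0,1,\dots,h(n)$, where
$$h(n)=2^n-2\lceil n/2\rceil+1 .$$
All of them occur with symmetric positive definite $H_+$-matrices.
3. For two $M$-matrices the maximum is $(1-o(1))2^n$, but it falls short of $2^n$ by at least $2^{n/2+1}-3$.
4. Problem (1) is solvable for every $H_+$-matrix $B$ and every $q$ if and only if $A$ is an $M$-matrix.

Nested sequences of positive principal minors appear in the stabilization theorem of Fisher and Fuller [4]. The closest work to the first result is that on products involving $M$-matrices and their inverses [5], [6].

Sect. 2 collects notation and standard facts. The results are proved in Sect. 3, and two examples are given in Sect. 4.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. Inequalities and absolute values are entrywise. For a vector $s$, let $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

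**Definition 2.1** [2] A square matrix is a *$Z$-matrix* if its off-diagonal entries are nonpositive. An *$M$-matrix* is a nonsingular $Z$-matrix with nonnegative inverse. A matrix is an *$H_+$-matrix* if its diagonal is positive and it becomes an $M$-matrix when each off-diagonal entry $a_{ij}$ is replaced by $-|a_{ij}|$.

**Definition 2.2** For $\alpha\subseteq[n]$, let $C_\alpha$ have the $j$th column of $A$ for $j\in\alpha$ and the $j$th column of $B$ for $j\notin\alpha$. Put $d(\alpha)=\det C_\alpha$. The pair has the *column $\mathcal W$-property* [14] if all $d(\alpha)$ are nonzero and have the same sign. A *chain* is a sequence $\alpha_0\subset\alpha_1\subset\dots\subset\alpha_n=[n]$ with $|\alpha_k|=k$.

If $B$ is nonsingular, $d(\alpha)/d(\emptyset)$ is the principal minor of $B^{-1}A$ indexed by $\alpha$.

We identify a solution of (1) with $s=x-y$, so that $x=s_+$ and $y=s_-$. On the orthant
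$$O_\alpha=\{s:\ s_j\ge0\ (j\in\alpha),\ \ s_j\le0\ (j\notin\alpha)\},$$
problem (1) reads $C_\alpha s=-q$. A solution is *regular* if it lies in the interior of some $O_\alpha$ with $d(\alpha)\ne0$. Regular solutions are isolated and persist under small changes of the data.

**Lemma 2.1** [2]

(a) $A$ is an $H_+$-matrix if and only if there is $u>0$ with $u_ja_{jj}>\sum_{i\ne j}u_i|a_{ij}|$ for all $j$.

(b) The principal minors of an $H_+$-matrix are positive.

(c) A block triangular matrix whose diagonal blocks are $H_+$-matrices is an $H_+$-matrix.

(d) Principal submatrices of $M$-matrices are $M$-matrices.

In particular, the $H_+$-matrices form an open set, which is invariant under positive column scaling and under renumbering of the indices. A symmetric $H_+$-matrix is positive definite.

**Lemma 2.2** [1] Call two subsets of $[n]$ adjacent if they differ in one element. The resulting graph, which is the graph of the $n$-cube, stays connected when at most $n-1$ vertices are deleted.

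The following facts are standard in the theory of complementary cones [3], [13]. We include the proofs.

**Lemma 2.3**

(a) An isolated solution is the only solution in each orthant containing it.

(b) If $\beta=\alpha\cup\{j\}$, $j\notin\alpha$, and $C_\alpha s=C_\beta s'=-q$, then $d(\alpha)s_j=d(\beta)s'_j$.

(c) Let $\alpha\subseteq\beta$. If $d(\gamma)>0$ whenever $\alpha\subseteq\gamma\subseteq\beta$, then the union of these orthants $O_\gamma$ contains at most one solution.

*Proof* (a) The solutions in one orthant form a convex set.

(b) Both sides equal the determinant obtained on replacing column $j$ by $-q$.

(c) Let $s,s'$ be solutions in the union. Then $s_+-s'_+=\Theta(s-s')$ for a diagonal matrix $\Theta$ with entries in $[0,1]$, equal to $1$ on $\alpha$ and to $0$ outside $\beta$. Hence
$$(A\Theta+B(I-\Theta))(s-s')=0.$$
By multilinearity, the determinant of this matrix is a convex combination of the $d(\gamma)$. Thus $s=s'$. ∎

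## 3 Main results

Multiplying $A,B,q$ on the left by a nonsingular matrix does not change the solutions. Replacing $(A,B)$ by $(A\phi_1,B\phi_2)$, with positive diagonal $\phi_1,\phi_2$, only rescales them. We first determine which problems can be brought to $H_+$-form in this way.

**Theorem 3.1** For $A,B\in\mathbb R^{n\times n}$ the following are equivalent.

(a) There is a nonsingular $X$ such that $XA$ and $XB$ are $H_+$-matrices.

(b) There is a chain on which the numbers $d(\alpha_k)$ are nonzero and have the same sign.

(c) There are a nonsingular $X$ and positive diagonal $\phi_1,\phi_2$ such that $XA\phi_1$ and $XB\phi_2$ are symmetric positive definite $H_+$-matrices.

*Proof* (a)⇒(b). Left multiplication by $X$ multiplies every $d(\alpha)$ by $\det X$, so we may take $X=I$. Let $u$ and $v$ be the vectors of Lemma 2.1(a) for $A$ and $B$ respectively. Renumber the indices so that $u_1/v_1\le\dots\le u_n/v_n$.

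Fix $k\in[n]$, and put $\theta=u_k/v_k$ and $w=\min(u,\theta v)$. Then
$$w_ja_{jj}=u_ja_{jj}>\sum_{i\ne j}w_i|a_{ij}|\quad(j\le k),\qquad 
w_jb_{jj}=\theta v_jb_{jj}>\sum_{i\ne j}w_i|b_{ij}|\quad(j>k).$$
Thus $C_{[k]}$ is an $H_+$-matrix, and $d([k])>0$. Also $d(\emptyset)=\det B>0$.

(b)⇒(c). Renumber so that $\alpha_k=[k]$. Then $B^{-1}A$ has positive leading principal minors. Hence $B^{-1}A=LU$ with $L$ lower triangular, $U$ upper triangular, and both diagonals positive. After multiplying by $L^{-1}B^{-1}$, we may assume $A=U$ and $B=L^{-1}$. These are $H_+$-matrices by Lemma 2.1(c).

We look for $X=I+Y$, where $Y$ has zero diagonal, such that
$$(XA)_{ij}=\varepsilon^{i-j}(XA)_{ji},\qquad (XB)_{ji}=\varepsilon^{i-j}(XB)_{ij}\qquad(i>j). \tag{2}$$
This is a square linear system for the $n(n-1)$ unknown entries of $Y$. For $\varepsilon=0$ it says that $YA$ is upper triangular and $YB$ is lower triangular. Then $Y$ is both upper and lower triangular, so $Y=0$ is the unique solution.

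Therefore (2) has a solution for small $\varepsilon>0$, and $Y\to0$ as $\varepsilon\to0$. For small $\varepsilon$ the matrix $X$ is nonsingular, and $XA$, $XB$ are $H_+$-matrices. By (2), $XA\phi_1$ and $XB\phi_2$ are symmetric for
$$\phi_1=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),\qquad \phi_2=\phi_1^{-1}. \tag{3}$$

(c)⇒(a). Positive column scaling preserves the $H_+$-property. ∎

**Remark 3.1** The graded scaling (3) is the device of Fisher and Fuller [4]. As far as we recall, the existence of a nested sequence of positive minors for the product of an $M$-matrix and an inverse $M$-matrix is part of the work in [5], [6]. We claim no novelty for that case of (a)⇒(b).

**Corollary 1** Every problem with the column $\mathcal W$-property, and so every LCP with a $P$-matrix, can be transformed by the two operations above into a problem of the same order with two symmetric positive definite $H_+$-matrices.

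*Proof* Every chain satisfies Theorem 3.1(b). ∎

Theorem 3.1 prescribes the signs of only $n+1$ of the $2^n$ determinants. The next two theorems give the exact effect of these signs on the number of solutions.

**Theorem 3.2** If $A,B\in\mathbb R^{n\times n}$ are $H_+$-matrices, then $HLCP(A,B,q)$ has at most $h(n)$ isolated solutions for every $q$.

*Proof* For each isolated solution choose one orthant $O_\alpha$ containing it, and call $\alpha$ *marked*. By Lemma 2.3(a), different solutions mark different sets. We must show that the number $\delta$ of unmarked sets is at least $n-1$, and at least $n$ if $n$ is odd. We may assume $\delta\le n-1$. By Lemma 2.2, the marked sets then form a connected graph.

Let $\alpha$ and $\beta=\alpha\cup\{j\}$ be adjacent marked sets, with solutions $s$ and $s'$. Lemma 2.3(a) gives $s\notin O_\beta$ and $s'\notin O_\alpha$, so $s_j<0<s'_j$. By Lemma 2.3(b), $\operatorname{sgn}d(\beta)=-\operatorname{sgn}d(\alpha)$. Hence there is $\tau\in\{-1,0,1\}$ with
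$$\operatorname{sgn}d(\alpha)=(-1)^{|\alpha|}\tau\quad\text{for all marked }\alpha. \tag{4}$$
By Theorem 3.1 and $\det B>0$, there is a chain with $d(\alpha_k)>0$ for $0\le k\le n$.

*Case 1:* $(-1)^k\ne\tau$. Then $\alpha_k$ is unmarked by (4).

*Case 2:* $(-1)^k=\tau$ and $1\le k\le n-1$. Let $\alpha'_k\neq\alpha_k$ be the other set strictly between $\alpha_{k-1}$ and $\alpha_{k+1}$. If $\alpha'_k$ is marked, then $d(\alpha'_k)>0$ by (4). Lemma 2.3(c) then applies to $\alpha_{k-1}\subseteq\alpha_{k+1}$ and shows that $\alpha_k$ is unmarked.

Thus there is an unmarked set of each size $1,\dots,n-1$. If $n$ is odd, Case 1 also applies to $k=0$ or to $k=n$, and gives one more. ∎

**Theorem 3.3** Let $n\ge2$, and let $N$ be an integer with $0\le N\le h(n)$. There are symmetric positive definite $H_+$-matrices $A,B$ of order $n$ and a vector $q$ such that $HLCP(A,B,q)$ has exactly $N$ solutions.

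*Proof* It suffices to find a problem with $N$ solutions that satisfies Theorem 3.1(b). We use a deformed cube of the kind introduced by Klee and Minty [8].

*Step 1: a family of problems.* For a linear form $t$ on $\mathbb R^{2n}$, consider the HLCP with equations
$$t(x,y)=1,\qquad x_{j+1}+y_{j+1}=x_j+(n+1)y_j\quad(1\le j<n). \tag{5}$$
For $\alpha\subseteq[n]$ put $m_j=(n+1)^{|[j-1]\setminus\alpha|}$. Define $z^\alpha=(x,y)$ by $(x_j,y_j)=(m_j,0)$ for $j\in\alpha$ and $(x_j,y_j)=(0,m_j)$ otherwise. Among vectors that vanish where $z^\alpha$ vanishes, the solutions of the last $n-1$ equations are the multiples of $z^\alpha$.

Write $t_\alpha=t(z^\alpha)$, and call $t$ *generic* if no $t_\alpha$ is zero. In that case $C_\alpha s=-q$ has a unique solution, corresponding to $z^\alpha/t_\alpha$. So $d(\alpha)\ne0$, and the HLCP has exactly
$$N(t)=|\{\alpha:\ t_\alpha>0\}|$$
solutions.

For adjacent sets $\alpha$ and $\beta=\alpha\cup\{j\}$ the number $m_j$ is the same, and Lemma 2.3(b) gives $d(\beta)/t_\beta=-d(\alpha)/t_\alpha$. Hence
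$$d(\alpha)=c\,(-1)^{|\alpha|}t_\alpha$$
with a constant $c\ne0$. Thus Theorem 3.1(b) holds whenever $t$ *alternates* on a chain, meaning that $(-1)^kt_{\alpha_k}>0$ for all $k$.

*Step 2: the attainable values form an interval.* The forms that alternate on a fixed chain make up an open convex set. The hyperplanes $t_\alpha=0$ are distinct, because the $z^\alpha$ have different supports. Any two generic forms in the set can therefore be moved slightly so that the segment joining them crosses these hyperplanes one at a time. Each crossing changes $N(t)$ by one. So the values of $N(t)$ for this chain form an interval of integers.

Write $\alpha_k=\{j_1,\dots,j_k\}$, and take
$$t=\sum_{k=0}^{n-1}(-\varepsilon)^k y_{j_{k+1}}+(-\varepsilon)^n(x_1+y_1)$$
with small $\varepsilon>0$. Then $t_\alpha$ has sign $(-1)^k$, where $k$ is the largest index with $\alpha_k\subseteq\alpha$. This form alternates on the chain, and $N(t)$ does not depend on the chain. The intervals for all chains thus have a common point, so their union is an interval.

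*Step 3: two values.* Every $z^\alpha$ has $x_1+y_1=1$. If $\alpha=[k]$, then $x_1=\dots=x_k=1$ and the other $x_j$ vanish. If $\alpha$ is not of this form, then $x_j\ge n+1$ for some $j\ge2$.

Let $\gamma=2$ for even $n$ and $\gamma=0$ for odd $n$, and put
$$t^+=y_1-nx_1+x_2+\dots+x_n+\gamma x_n .$$
Then $t^+_\alpha<0$ for $\alpha=[k]$ with $1\le k\le2\lceil n/2\rceil-1$, and $t^+_\alpha>0$ for every other $\alpha$. So $N(t^+)=h(n)$. This form alternates on the chain with $\alpha_k=[k-1]\cup\{k+1\}$ for even $k$, $0<k<n$, and $\alpha_k=[k]$ otherwise.

Next put
$$t^-=\left(2\lfloor n/2\rfloor+\tfrac12\right)(x_1+y_1)-(x_1+\dots+x_n).$$
Then $t^-_\alpha>0$ for $\alpha=[k]$ with $0\le k\le2\lfloor n/2\rfloor$, and $t^-_\alpha<0$ for every other $\alpha$. So $N(t^-)\le n+1$. This form alternates on the chain with $\alpha_k=[k-1]\cup\{k+1\}$ for odd $k<n$, and $\alpha_k=[k]$ otherwise.

By Step 2, every $N$ with $n+1\le N\le h(n)$ occurs.

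*Step 4: small values.* For $n=2$, the pair $A=B=I$ gives one solution. For $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $B=A^T$, problem (1) reduces to
$$y_1=(2x_2+q_1)_+,\qquad x_2=(2y_1-q_2)_+.$$
This has no solution for $q=(1,0)^T$ and two solutions for $q=(-1,1)^T$.

For $n\ge3$ we have $h(n-1)\ge n$. The values $0,\dots,n$ follow by induction, on adjoining the equation $y_n-x_n=1$ to a problem of order $n-1$. ∎

We now turn to $M$-matrices. The transformation in Theorem 3.1 does not control the signs of the off-diagonal entries, so a different construction is needed. Its building block is an LCP with an $M$-matrix, two free variables and two additional equations. Let $e=(1,1)^T$.

**Lemma 3.1** Let $p=p_1+p_2$ with $p_1,p_2\ge1$. There are a lower triangular $M$-matrix $K$ of order $p$, entrywise positive $U,V\in\mathbb R^{p\times2}$ and a vector $r\in\mathbb R^p$ with the following property. For every $S\subseteq[p]$ that meets both $[p_1]$ and $[p]\setminus[p_1]$, the square linear system
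$$w=Kz+U\mu+r,\qquad V^Tz=e,\qquad w_i=0\ (i\in S),\qquad z_i=0\ (i\notin S) \tag{6}$$
has a unique solution $(z,w,\mu)$. In this solution $z_i>0$ for $i\in S$ and $w_i>0$ for $i\notin S$.

*Proof* Let $K_0$ have entries $(i-j)_+$, and let $U$ have rows $(i,i^2)$. Put $\sigma_j=-p$ for $j\le p_1$ and $\sigma_j=1$ for $j>p_1$. Consider first the homogeneous system
$$w=K_0z+U\mu,\qquad\sigma^Tz=0,\qquad w_i=0\ (i\in S),\qquad z_i=0\ (i\notin S). \tag{7}$$
We claim that its solutions form a line, spanned by a vector with the required signs.

Write $S=\{j_1<\dots<j_m\}$, $j_0=0$ and $\mu=(\mu_1,-\nu)^T$. Then $w_i=\psi(i)-\nu i^2$, where
$$\psi(\xi)=\mu_1\xi+\sum_{j\in S}(\xi-j)_+z_j .$$
The piecewise linear function $\psi$ must agree with $\nu\xi^2$ at $j_0,\dots,j_m$. Equivalently, its slope on $[j_{l-1},j_l]$ is $\nu(j_{l-1}+j_l)$ for each $l$, that is,
$$\mu_1=\nu j_1,\qquad z_{j_l}=\nu(j_{l+1}-j_{l-1})\quad(1\le l<m).$$
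Since $\sigma_{j_m}=1$, the equation $\sigma^Tz=0$ determines $z_{j_m}$. So the solutions form a line.

Take $\nu=1$. Then $z_{j_l}\ge2$ for $l<m$, and
$$w_i=(i-j_{l-1})(j_l-i)>0\qquad(j_{l-1}<i<j_l).$$
Since $j_1\le p_1<j_m$, we have $\sum_{j>p_1}z_j=p\sum_{j\le p_1}z_j\ge2p$. Hence the slope $\mu_1+\sum_jz_j$ of $\psi$ to the right of $j_m$ exceeds $2p$. It exceeds the preceding slope $j_{m-1}+j_m$, so $z_{j_m}>0$. It also exceeds $i+j_m$ for $j_m<i\le p$, so $w_i>0$ for these $i$. This proves the claim.

System (7) has one more unknown than equations, so it has full row rank. Its line of solutions therefore depends continuously on $K_0$. There are finitely many sets $S$, so the claim remains true for all of them when $K_0$ is replaced by $K_0+E$ with $E$ small.

For large $\Lambda$ put $r_i=\Lambda^i$ and $v_j=\Lambda^{-j-1/2}$. Let $E$ be upper triangular, with $E_{ii}=2r_iv_i$ and $E_{ij}=r_iv_j$ for $i<j$. Then $E\to0$ as $\Lambda\to\infty$. The matrix
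$$K=K_0+E-rv^T$$
is lower triangular. Its diagonal entries are $\Lambda^{-1/2}$, and its entries below the diagonal are $(i-j)-\Lambda^{i-j-1/2}$. Fix $\Lambda$ so large that the latter are negative and the claim holds for $K_0+E$. Then $K$ is an $M$-matrix.

Let $V$ have columns $v$ and $v+\eta\sigma$, with $\eta>0$ so small that $V>0$. The equation $V^Tz=e$ says that $v^Tz=1$ and $\sigma^Tz=0$, and it implies $Kz+r=(K_0+E)z$. Thus (6) is equivalent to (7) for $K_0+E$ together with $v^Tz=1$. The last equation selects one positive multiple of the spanning vector. ∎

**Theorem 3.4**

(a) Let $A,B$ be $M$-matrices of order $n$, and let $q$ have exactly $p$ positive entries. Then $HLCP(A,B,q)$ has at most $(2^p-1)(2^{n-p}-1)+2$ isolated solutions.

(b) Let $n=n_1+n_2+n_3+n_4$ with positive integers $n_l$. There are symmetric $M$-matrices $A,B$ of order $n$ and a vector $q$ for which (1) has at least $\prod_{l=1}^4(2^{n_l}-1)$ regular solutions.

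Consequently, for $n\ge4$ the largest number $m(n)$ of isolated solutions with two $M$-matrices satisfies
$$2^n-2^{\lceil3n/4\rceil+2}\ \le\ m(n)\ \le\ 2^n-2^{n/2+1}+3. \tag{8}$$

*Proof* (a) Let $P=\{i:q_i>0\}$. Let $(x,y)$ be a solution, and let $\alpha$ and $\beta$ be the supports of $x$ and $y$. They are disjoint.

If $\alpha\subseteq P$, then $A_{\alpha\alpha}x_\alpha=B_{\alpha\beta}y_\beta-q_\alpha\le0$, and Lemma 2.1(d) gives $x=0$. If $\beta\cap P=\emptyset$, then $B_{\beta\beta}y_\beta=A_{\beta\alpha}x_\alpha+q_\beta\le0$, and $y=0$. At most one solution has $x=0$, and at most one has $y=0$.

For every other solution, $\alpha$ meets $[n]\setminus P$ and does not contain $P$. There are $(2^p-1)(2^{n-p}-1)$ such sets, and each accounts for at most one isolated solution by Lemma 2.3(a).

(b) Apply Lemma 3.1 to $(n_1,n_2)$ and to $(n_3,n_4)$, obtaining $(K,U,V,r)$ and $(K',U',V',r')$. For $\kappa>0$ define
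$$A=\begin{pmatrix}I&-\kappa UV'^T\\0&K'\end{pmatrix},\qquad 
B=\begin{pmatrix}K&0\\-\kappa U'V^T&I\end{pmatrix},\qquad 
q=\begin{pmatrix}\kappa Ue-r\\ r'-\kappa U'e\end{pmatrix}.$$
These are $Z$-matrices, and by Lemma 2.1(c) they are $M$-matrices.

Write $x=(w,z')$ and $y=(z,w')$, and introduce $\mu=\kappa(V'^Tz'-e)$ and $\mu'=\kappa(V^Tz-e)$. Then $By-Ax=q$ is equivalent to
$$\begin{aligned}w&=Kz+U\mu+r,&\quad V^Tz&=e+\kappa^{-1}\mu',\\ w'&=K'z'+U'\mu'+r',&\quad V'^Tz'&=e+\kappa^{-1}\mu .\end{aligned}$$
Fix sets $S,S'$ as in Lemma 3.1, and impose the corresponding zero conditions. As $\kappa\to\infty$, this square system tends to the direct sum of two nonsingular systems (6). For large $\kappa$ it therefore has a unique solution with the same strict signs, and this is a regular solution of (1). One $\kappa$ serves all $\prod_l(2^{n_l}-1)$ pairs $(S,S')$, and different pairs give different solutions.

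To obtain symmetry, reverse the numbering of the last $n_3+n_4$ indices. Now $A$ is upper triangular and $B$ is lower triangular. For $i>j$, replace the zero entries $a_{ij}$ and $b_{ji}$ by $\varepsilon^{i-j}a_{ji}$ and $\varepsilon^{i-j}b_{ij}$. For small $\varepsilon>0$ both matrices remain $M$-matrices and the regular solutions persist. The scaling (3) makes both matrices symmetric.

The upper bound in (8) follows from (a) and $2^p+2^{n-p}\ge2^{n/2+1}$. For the lower bound take all $n_l\ge\lfloor n/4\rfloor$ in (b). The product is then at least $2^n(1-4\cdot2^{-\lfloor n/4\rfloor})$. ∎

By Theorem 3.3, two $H_+$-matrices do not even guarantee that a solution exists. The last theorem gives the exact condition on one matrix that restores existence.

**Theorem 3.5** Let $A\in\mathbb R^{n\times n}$. Then $HLCP(A,B,q)$ has a solution for every $H_+$-matrix $B$ and every $q$ if and only if $A$ is an $M$-matrix.

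*Proof* Suppose that $A$ is an $M$-matrix and $B$ is an $H_+$-matrix. After column scaling, $A=I-G$ and $B=I-H$, where $G\ge0$ and both $I-G$ and $I-|H|$ are $M$-matrices. The solutions are the fixed points of
$$T(s)=Gs_+-Hs_--q.$$
This is the Jacobi form of the iteration in [9]. Put $v=(I-|H|)^{-1}|q|$ and $u=(I-G)^{-1}v$, both nonnegative. If $-v\le s\le u$, then $|Hs_-+q|\le v$, and hence
$$-v\le T(s)\le Gu+v=u.$$
Brouwer's theorem gives a fixed point.

Conversely, call a square matrix *universal* if it has the stated solvability property. Let $A$ be universal.

*Step 1: $A^{-1}\ge0$.* Suppose that $w^TA\le0$ and $w_k>0$ for some $k$. Obtain $B$ from $I$ by giving the off-diagonal entries of row $k$ a large positive value. Then $w^TB\ge0$, and $B$ is an $H_+$-matrix because it is triangular after renumbering. For $q=-w$, a solution would give
$$0\le w^T(By-Ax)=-w^Tw<0.$$
So $w^TA\le0$ implies $w\le0$. Hence $A$ is nonsingular and $W=A^{-1}\ge0$.

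*Step 2: $W$ has positive diagonal.* Universality says that $x=WBy+g$ has a nonnegative complementary solution for all $H_+$-matrices $B$ and all $g$. Suppose $W_{ll}=0$. Take $B=I$, $g_l=-1$ and $g_i=1$ for $i\ne l$. Then $x_i>0$ and $y_i=0$ for $i\ne l$. This gives $x_l=-1$, a contradiction. (This step is Murty's argument for nonnegative $Q$-matrices [13].)

*Step 3: principal submatrices of $A$ are universal.* By renumbering and induction, it suffices to treat the matrix $A'$ obtained by deleting the first row and column. Given an $H_+$-matrix $B'$ of order $n-1$, write
$$W=\begin{pmatrix}a&b^T\\c&W'\end{pmatrix},\qquad B=\begin{pmatrix}1&-b^TB'/a\\0&B'\end{pmatrix}.$$
Here $a>0$ by Step 2, and $B$ is an $H_+$-matrix. The Schur complement $W'-cb^T/a$ is the inverse of $A'$, so
$$WB=\begin{pmatrix}a&0\\c&A'^{-1}B'\end{pmatrix}.$$
Choosing $g_1=1$ forces $x_1>0$ and $y_1=0$. The remaining equations are those of the pair $(A',B')$ with an arbitrary right-hand side. So $A'$ is universal.

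Steps 1 and 2 now apply to every principal submatrix. In order one they give $a_{ii}>0$. In order two, the positive diagonal of the inverse gives $a_{ii}a_{jj}-a_{ij}a_{ji}>0$, and nonnegativity of the inverse then gives $a_{ij}\le0$. Thus $A$ is a $Z$-matrix with $A^{-1}\ge0$. ∎

**Remark 3.2** Replacing $(A,B,q)$ by $(B,A,-q)$ exchanges $x$ and $y$. So a problem with two $H_+$-matrices is solvable as soon as either of them is a $Z$-matrix. By [9, Theorem 3.1], Theorems 3.2–3.4 also count the isolated fixed points of the two methods in [9], for every admissible splitting and all $\phi_1,\phi_2$.

## 4 Numerical examples

All values in this section are exact and can be checked by substitution.

**Example 1** Take $n=4$ and $t=t^+$ in (5). Exchanging the indices $2$ and $3$ and passing to triangular form gives
$$A=\begin{pmatrix}4&-1&-1&-3\\0&1&-11&15\\0&0&2&-3\\0&0&0&1\end{pmatrix},\quad 
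B=\begin{pmatrix}1&0&0&0\\-105&4&0&0\\21&-1&1&0\\-21&-7&-11&2\end{pmatrix},\quad 
q=\begin{pmatrix}1\\-5\\1\\-1\end{pmatrix}.$$
Both are $H_+$-matrices, and both Jacobi matrices have spectral radius zero. Nevertheless the problem has $h(4)=13$ solutions, listed in Table 1.

**Table 1** The solutions $s=x-y$ of Example 1

| $s_1<0,\ s_2<0$ | $s_1<0,\ s_2>0$ | $s_1>0$ |
|---|---|---|
| $(-1,-25,-5,-125)$ | $(-1,25,-5,-25)/26$ | $(1,-5,-1,25)/71$ |
| $(-1,-25,-5,125)/376$ | $(-1,25,-5,25)/101$ | $(1,-1,1,5)/12$ |
| $(-1,-5,5,-25)/6$ | $(-1,5,5,-5)/11$ | $(1,5,-1,-5)$ |
| $(-1,-5,5,25)/81$ | $(-1,5,5,5)/26$ | $(1,5,-1,5)/16$ |
| | | $(1,1,1,1)$ |

**Example 2** Let
$$A=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad B=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\1\end{pmatrix}.$$
These are symmetric positive definite $M$-matrices. The solutions are $s=(-1,-3)$, $(1/3,-1/3)$ and $(3,1)$. So the bounds of Theorems 3.2 and 3.4(a) are both attained for $n=2$.

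## 5 Conclusion

Up to a change of equations, the hypothesis that $A$ and $B$ are $H_+$-matrices says exactly that $B^{-1}A$ has a nested sequence of positive principal minors. For $n\ge2$ it permits any number of isolated solutions up to $2^n-2\lceil n/2\rceil+1$, and no more. Symmetry and positive definiteness do not lower this number.

Two $M$-matrices guarantee existence, but all except an exponentially small fraction of the orthants can still contain a solution. For this class we have not found the exact maximum. By (8), the difference $2^n-m(n)$ lies between constant multiples of $2^{n/2}$ and $2^{3n/4}$, and its true growth rate remains open.
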